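\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rf}[1]{[\onlinecite{#1}]}

\begin{document}

\title{Generic nonlinear coupled cat maps entangle every pure state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two quantum particles on the circle, each with Hilbert space dimension $N$, driven by a kicked map whose smooth potential has a Hessian with no eigenvalue in $[-2,2]$.
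We prove that for a generic potential of this kind and all large $N$, the entanglement entropy of every pure state, averaged over any $C\ln N$ or more consecutive steps, is at least $c\ln N$, where $c,C>0$ depend only on the potential.
In particular, every eigenstate obeys a volume law.
The result covers generic, arbitrarily weak couplings of two cat maps, and also explicit examples.
It fails for every linear map of the class.
The main tool is an entropic uncertainty relation for a nonlinear kick, which we derive from the sum-product theorem.
\end{abstract}

\maketitle

\section{Introduction and main result}
Let $\psi$ be a pure state of two quantum systems of dimension $N$, and let $\rho_1$ be its marginal on the first one.
The \emph{entanglement entropy}
\begin{equation}
E(\psi)=-\mathrm{Tr}\left[\rho_1\ln\rho_1\right]
\end{equation}
lies between $0$ and $\ln N$.
A family of states obeys a \emph{volume law} if $E$ stays above a fixed fraction of $\ln N$ as $N\to\infty$.

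Can a state escape entanglement under a chaotic evolution?
De Palma and Trevisan \rf{DPT} deduced from their generalized strong subadditivity a lower bound on the sum of the entanglement entropies before and after a symplectic transformation.
They concluded that a class of unstable quadratic Hamiltonians entangles \emph{every} pure state of finite energy at a linear rate, and De Palma and Hackl \rf{DPH} extended this to general unstable quadratic Hamiltonians.
These systems are linear and have unbounded orbits.
They serve as models for nonlinear chaotic systems with a bounded phase space.
There, entanglement is expected to grow at a rate set by the Lyapunov exponents \rf{ZP,MS,BHY} until it reaches a volume law, and the eigenstates are expected to obey a volume law as well \rf{Lak,BL,LZ}.

We study the question for standard chaotic systems of this kind, the perturbed quantum cat maps \rf{HB,BdM}.
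We write $e(x)=\mathrm{e}^{2\pi\mathrm{i}x}$, $\T=\R/\Z$ and $\T_N=\frac1N\Z/\Z$.

\begin{defn}[Kicked map]
A \emph{potential} is a function
\begin{equation}
\Phi(q)=\tfrac12\,q^TKq+W(q)\,,\qquad q=(q_1,q_2)\in\R^2\,,
\end{equation}
where $K$ is a symmetric integer matrix with even diagonal and $W\in C^\infty(\T^2)$ is real.
Its \emph{classical map} is
\begin{equation}
\Gamma:\T^2\times\T^2\to\T^2\times\T^2\,,\qquad \Gamma(q,p)=\left(p+\nabla\Phi(q),\,-q\right).
\end{equation}
Its \emph{quantum map} is the unitary operator $U=(F\otimes F)\,D$ on $\ell^2(\T_N)\otimes\ell^2(\T_N)$, where
\begin{equation}
(D\psi)(q)=e\left(N\Phi(q)\right)\psi(q)\,,\qquad (Ff)(p)=N^{-1/2}\sum_{x\in\T_N}e(-Npx)\,f(x)\,.
\end{equation}
\end{defn}
The conditions on $K$ make $D$ well defined.
The positions along a classical orbit satisfy
\begin{equation}\label{eq:newton}
q^{t+1}+q^{t-1}=\nabla\Phi(q^t)\mod\Z^2\,.
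\end{equation}

\begin{defn}\label{defn:hyp}
Let $\mathcal{Z}=\{q\in\T^2:\partial_1\partial_2\Phi(q)=0\}$.
The potential $\Phi$ is
\begin{description}
\item[hyperbolic] if at no point $\nabla^2\Phi$ has an eigenvalue in $[-2,2]$;
\item[interacting] if every $\Gamma$-invariant probability measure gives mass zero to $\{q\in\mathcal{Z}\}$;
\item[nonlinear] if there is an integer $r$ such that, for each $j\in\{1,2\}$ and each $k\ge3$, the functions $\partial_j^kW,\ldots,\partial_j^{k+r}W$ have no common zero.
\end{description}
\end{defn}
For example, all three conditions hold for
\begin{equation}\label{eq:example}
\Phi(q)=2q_1^2+2q_2^2+q_1q_2+b\left(\cos2\pi q_1+\cos2\pi q_2\right),\qquad 0<4\pi^2|b|<1\,.
\end{equation}
Our main result says that under these conditions no state escapes.

\begin{thm}\label{thm:main}
Let $\Phi$ be hyperbolic, interacting and nonlinear.
Then there are $c,C,N_0>0$, depending only on $\Phi$, such that for every $N\ge N_0$, every pure state $\psi$ and every integer $T\ge C\ln N$,
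\begin{equation}
\frac1T\sum_{t=0}^{T-1}E\left(U^t\psi\right)\ge c\ln N\,.
\end{equation}
In particular, every eigenstate of $U$ satisfies $E(\psi)\ge c\ln N$.
\end{thm}

\begin{thm}\label{thm:generic}
Fix $K$.
Within the open set of the $W\in C^\infty(\T^2)$ for which $\Phi$ is hyperbolic, those for which it is also interacting and nonlinear contain a dense $G_\delta$ set.
\end{thm}

With $K=\mathrm{diag}(4,4)$, this covers generic and arbitrarily weak couplings of two independent cat maps.
The order $\ln N$ is optimal both for the entanglement and for the time.
Hyperbolicity and interaction alone do not suffice: for $b=0$, the map \eqref{eq:example} has a product eigenstate whenever $N$ is a square.
Our constant $c$ is not explicit, and we prove neither the conjectured growth rate nor the conjectured saturation value $(1-o(1))\ln N$.

The closest earlier results on arbitrary initial states are those of \rf{DPT,DPH}.
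Volume laws are known for random states and subspaces \rf{HLW}, while for chaotic maps they are supported by numerics and random matrix theory \rf{Lak,BL,LZ}.
For deterministic chaotic systems, theorems valid for all eigenstates concern their delocalization in phase space \rf{Ana,AN,DJ}; see \rf{Non} for a survey.
Delocalization does not imply entanglement, since a product state can be equidistributed.
We know of no earlier proof of a volume law for all the eigenstates of a nonlinear chaotic map.

The proof compares two inequalities.
The first is a counterpart of the bound of \rf{DPT}: if a state is weakly entangled before and after a kick, the entropies of the two positions add up to at most about $\ln N$.
The second is the Maassen--Uffink uncertainty relation \rf{MU}, by which their sum is at least about $\ln N$ on average over time.
A state that stays weakly entangled must therefore almost saturate the uncertainty relation at most steps.
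We show that this forces an additive structure that a nonlinear kick destroys, unless the state is confined to a few small regions.
Hyperbolicity prevents such confinement from lasting.
The use of additive energy and of sum-product estimates to improve an uncertainty principle goes back to Dyatlov and Zahl \rf{DZ} and to Bourgain and Dyatlov \rf{BD}, who treat given regular fractal sets.
Here the sets are produced by an arbitrary state.

\autoref{sec:generic} proves \autoref{thm:generic}, and \autoref{sec:prel} lists the known results that we use.
\autoref{sec:kick} contains the bound on the entanglement before and after a kick, and \autoref{sec:EUR} the uncertainty relation for a nonlinear kick.
\autoref{sec:spread} shows that every state spreads.
These ingredients are combined in \autoref{sec:proof}.
\autoref{sec:appl} discusses:
\begin{itemize}
\item the approximation of eigenstates by states of low Schmidt rank;
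\item the entanglement generated from mixed states;
\item the role of the nonlinearity and of the time scale.
\end{itemize}

\section{Generic potentials}\label{sec:generic}
This section is classical and is used only for \autoref{thm:generic}.

\begin{proof}[Proof of \autoref{thm:generic}]
For fixed $j$ and $k$, the vanishing of $\partial_j^kW,\partial_j^{k+1}W,\partial_j^{k+2}W$ is a closed condition of codimension three on the jet of $W$.
By Thom's transversality theorem \rf{GG}, it occurs nowhere on $\T^2$ for an open dense set of $W$.
Nonlinearity with $r=2$ is therefore generic.

The linearization of \eqref{eq:newton} is $v^{t+1}+v^{t-1}=\nabla^2\Phi(q^t)\,v^t$.
For a hyperbolic potential, $|v^t|$ has no positive local maximum.
A nonzero solution thus cannot be periodic and cannot vanish twice.
Hence, for each $n\ge1$, the fixed points of $\Gamma^n$ are nondegenerate and finite in number, and each fiber $\{q=q^*\}$ contains only finitely many points that return to it after $n$ steps.
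We claim that the following two properties are generic.

\emph{(a) No periodic orbit has a position in $\mathcal{Z}$.}
For a fixed period $n$, this is an open condition.
To reach it, add to $W$ a small multiple of a function whose gradient vanishes at the positions of all the fixed points of $\Gamma^n$, and whose derivative $\partial_1\partial_2$ vanishes at none of them.
By nondegeneracy, the set of these fixed points does not change.

\emph{(b) No orbit has five distinct positions in $\mathcal{Z}$.}
Fix times $t_1<\dots<t_5$ and a rational $\varrho>0$.
It is an open condition that no orbit has $q^{t_1},\dots,q^{t_5}\in\mathcal{Z}$ with mutual distances at least $\varrho$.
For density, take a finite smooth partition of unity $\{\chi_i\}$ with supports of diameter less than $\varrho/2$, a large integer $m$, and
\begin{equation}
W_a=W+m^{-2}\sum_i\chi_i(q)\left[a_i\cos2\pi m(q_1+q_2)+a_i'\sin2\pi m(q_1+q_2)\right].
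\end{equation}
Let $G_j(z,a)=\partial_1\partial_2\Phi_a(q^{t_j})$, computed along the orbit of $z\in\T^4$ for the potential $\Phi_a$.
At $a=0$ we have $\partial_aq^{t_j}=O(1/m)$, so
\begin{equation}
\left(\partial_{a_i}G_j,\,\partial_{a_i'}G_j\right)=-4\pi^2\chi_i(q)\left(\cos2\pi m(q_1+q_2),\,\sin2\pi m(q_1+q_2)\right)\big|_{q=q^{t_j}}+O(1/m)\,.
\end{equation}
Where the five unperturbed positions are at least $\varrho/2$ apart, the leading terms for different $j$ have disjoint supports in $i$.
There, $\partial_aG$ has rank five for large $m$ and small $a$.
Since $z$ has only four components, the projection of $\{G=0\}$ on the parameters has measure zero.
This proves density.

Suppose now that (b) holds and that an invariant measure charges $\{q\in\mathcal{Z}\}$.
By the ergodic theorem, some orbit visits $\mathcal{Z}$ with positive frequency.
By (b), it visits a single fiber $\{q=q^*\}$, with $q^*\in\mathcal{Z}$, with positive upper frequency.
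Some return time then occurs infinitely often, so the orbit passes twice through the same point and is periodic.
This is excluded by (a).
\end{proof}

\section{Preliminaries}\label{sec:prel}
The letter $C$ denotes constants that may change from line to line, and subscripts indicate a dependence on parameters other than $\Phi$.
We write $S$ for both the Shannon and the von Neumann entropy, and $Q_1,Q_2$ for the outcomes of the two position measurements.
For $0<s<1$ we divide $\T$ into $\lfloor N^s\rfloor$ equal arcs, called \emph{$s$-arcs}, and write $[x]_s$ for the one containing $x$.

We use the monotonicity of the relative entropy, the Holevo bound $I(Q_1;Q_2)\le E(\psi)$ \rf{NC}, and the fact that local projective measurements do not increase $E$ on average \rf{BBPS}.
If $X$ and $Y$ are the outcomes of the rank-one measurements $\{|a_i\rangle\langle a_i|\}$ and $\{|b_j\rangle\langle b_j|\}$ on the same state, then \rf{MU,KP}
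\begin{equation}\label{eq:MU}
S(X)+S(Y)\ge-2\ln\max_{i,j}|\langle a_i,b_j\rangle|\,.
\end{equation}

For $A,B\subseteq\T_N$, let $\one_A$ be the multiplication by the indicator of $A$, and let $\Pi_B=F^*\one_BF$.
The Hilbert--Schmidt norm gives \rf{DS}
\begin{equation}\label{eq:DS}
\|\one_A\Pi_B\|^2\le|A|\,|B|/N\,.
\end{equation}
The \emph{additive energy} $\mathcal{E}(A)$ is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$.
We write $nH$ for the $n$-fold sumset of $H$.

\begin{thm}[Balog--Szemer\'edi--Gowers and Pl\"unnecke--Ruzsa \rf{TV}]\label{thm:BSG}
There is an absolute constant $C$ such that the following holds for finite subsets of an abelian group.
If $R\ge2$ and $\mathcal{E}(A)\ge|A|^3/R$, then some $H\subseteq A$ has $|H|\ge R^{-C}|A|$ and $|H+H|\le R^C|H|$.
If $|H+H|\le R|H|$, then $|mH-nH|\le R^{m+n}|H|$ for all $m,n\ge0$.
\end{thm}

The next result is Theorem 7 of \rf{Bou}, in the form given by Proposition 3.2 of \rf{BD}.

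\begin{thm}[Bourgain]\label{thm:Bou}
For every $0<\kappa\le1$ there are $k_0\in\mathbb{N}$ and $\varepsilon_0,C>0$ with the following property.
Let $|\xi|\ge1$, and let $u_1,\dots,u_{k_0}$ be independent random variables in $[1/2,1]$ such that $\PP(u_i\in J)\le|J|^\kappa$ for every interval $J$ with $|\xi|^{-1}\le|J|\le|\xi|^{-\varepsilon_0}$.
Then $|\EE\,e(\xi\,u_1\cdots u_{k_0})|\le C|\xi|^{-\varepsilon_0}$.
\end{thm}

We need a variant, derived in \autoref{app:prod}, that allows small factors and more of them.

\begin{lem}\label{lem:prod}
For every $0<\kappa\le1$ there is $k_0$ such that for every $k\ge k_0$ there are $c,C>0$ with the following property.
Let $|R|\ge1$, and let $u_1,\dots,u_k$ be independent random variables in $[-1,1]$ such that $\PP(u_i\in J)\le|J|^\kappa$ for every interval $J$ with $|J|\ge1/|R|$.
Then $|\EE\,e(R\,u_1\cdots u_k)|\le C|R|^{-c}$.
\end{lem}

\section{Entanglement before and after a kick}\label{sec:kick}
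We start from an inequality for an arbitrary diagonal gate.
Its proof follows the derivation of uncertainty relations from the monotonicity of the relative entropy \rf{CCYZ}.

\begin{prop}\label{prop:gate}
Let $\Omega$ be a finite matrix with entries of modulus one, let $\psi(x,y)$ be a pure bipartite state, and let $\psi'(x,y)=\Omega_{xy}\,\psi(x,y)$.
Then
\begin{equation}
E(\psi)+E(\psi')\ge S(Q_1)+S(Q_2)-\ln\|\Omega\|^2\,.
\end{equation}
\end{prop}
\begin{proof}
Let $\psi_y=\psi(\cdot,y)$ and $\rho=\sum_y|\psi_y\rangle\langle\psi_y|\otimes|y\rangle\langle y|$, so that $S(\rho)=S(Q_2)$.
Let $\sigma$ and $\sigma'$ be the first marginals of $\psi$ and $\psi'$.
Apply the gate and discard the second system.
This channel sends $\rho$ to $\sigma'$, and it sends $\sigma\otimes\mathbb{I}$ to the entrywise product $\sigma\circ\Omega\Omega^*$.
By the Schur product theorem, the latter is at most $\|\Omega\|^2\,\mathrm{diag}\,\sigma$.
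Since $\sigma$ and $\sigma'$ have the same diagonal,
\begin{equation}
E(\psi)-S(Q_2)=S(\rho\,\|\,\sigma\otimes\mathbb{I})\ge S\left(\sigma'\,\big\|\,\|\Omega\|^2\,\mathrm{diag}\,\sigma\right)=S(Q_1)-E(\psi')-\ln\|\Omega\|^2\,.\qedhere
\end{equation}
\end{proof}

Divide $\T^2$ into $m^2$ equal squares, and let $\mathcal{Z}_m$ be the union of those whose closure meets $\mathcal{Z}$.

\begin{prop}\label{prop:kick}
Let $m\ge2\max|\partial_1\partial_2\Phi|$.
For every $N\ge3$ and every pure state $\psi$,
\begin{equation}
E(\psi)+E(U\psi)\ge S(Q_1)+S(Q_2)-\left(1+\PP(Q\in\mathcal{Z}_m)\right)\ln N-\ln\ln N-C_m\,,
\end{equation}
where $Q=(Q_1,Q_2)$ is measured on $\psi$.
\end{prop}
\begin{proof}
Let $\Omega$ be the restriction of $e(N\Phi(x,y))$ to the lattice points of one square.
We always have $\|\Omega\|^2\le N^2$.
For a square outside $\mathcal{Z}_m$, we claim that $\|\Omega\|^2\le C_mN\ln N$.

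Take $x-x'=j/N\ne0$ and let $g(y)=\Phi(x,y)-\Phi(x',y)$.
On the side of the square,
\begin{equation}
|j|/(C_mN)\le|g'|\le1/2\,,\qquad|g''|\le C|j|/N\,.
\end{equation}
With $\varphi_n=Ng(n/N)$ and $u_n=\left(e(\varphi_{n+1}-\varphi_n)-1\right)^{-1}$, this gives $|u_n|\le C_mN/|j|$ and $|u_{n+1}-u_n|\le C_m/|j|$.
Summing $e(\varphi_n)=u_n\left(e(\varphi_{n+1})-e(\varphi_n)\right)$ by parts, we find $|(\Omega\Omega^*)_{xx'}|\le C_mN/|j|$.
The absolute row sums of $\Omega\Omega^*$ are thus at most $C_mN\ln N$, as claimed.

Now measure which square contains $Q$.
This measurement is local, commutes with $D$, and lowers each $S(Q_j)$ by at most $2\ln m$ on average.
We apply \autoref{prop:gate} to each outcome and average, using $E(U\psi)=E(D\psi)$.
\end{proof}

\section{Uncertainty relation for a nonlinear kick}\label{sec:EUR}
This section concerns a single particle.
We freeze $y\in\T_N$ and write $\omega(x)=e(N\Phi(x,y))$.
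For a unit vector $\psi\in\ell^2(\T_N)$, let $Q$, $P$ and $P'$ have the distributions $|\psi|^2$, $|F\psi|^2$ and $|F\omega\psi|^2$.
By \eqref{eq:MU}, both $S(Q)+S(P)$ and $S(Q)+S(P')$ are at least $\ln N$.
We show that they can both be close to $\ln N$ only if $Q$ has little entropy at a coarse scale.

\begin{thm}\label{thm:EUR}
Let $\Phi$ be nonlinear and $0<\gamma\le1$.
For every sufficiently small $s>0$ there is $0<\varepsilon\le1$ such that, for all large $N$, all $y\in\T_N$ and all unit vectors $\psi$,
\begin{equation}\label{eq:EUR}
S(P)+2\,S(Q)+S(P')\ge2\ln N+\varepsilon\left(S([Q]_s)-\gamma\,s\ln N\right).
\end{equation}
The same holds with the two variables of $\Phi$ exchanged.
\end{thm}

\subsection{Exponential sums}
For $d\in\T_N$, let $(T_df)(x)=f(x-d)$ and $\omega_d(x)=\overline{\omega(x)}\,\omega(x-d)$.
The function $\omega_d$ oscillates on an iterated sumset of any set that is not too concentrated.

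\begin{lem}\label{lem:sum}
Let $\Phi$ be nonlinear and $0<\kappa\le1/4$.
For every sufficiently small $s>0$ there are $c_*,d_*>0$ and $n\in\mathbb{N}$ such that the following holds for all large $N$ and all $y$.
Suppose that $H\subseteq\T_N$ contains at least $N^{4\kappa s}$ points at mutual distances at least $N^{-s}$, and that $N^{-s}\le|d|\le d_*$.
Then there is a probability distribution $\lambda$ on $2nH$ such that
\begin{equation}\label{eq:sum}
\Big|\sum_z\lambda(z)\,\omega_d(x+z)\,e(Npz)\Big|\le N^{-c_*}\qquad\text{for all }x,p\in\T_N\,.
\end{equation}
\end{lem}
\begin{proof}
Let $\delta=N^{-s}$, and let $H_0\subseteq H$ be the separated set.
We first select two arcs of slightly different sizes on which $H_0$ is well spread.

Let the closed arc $I$ maximize $|H_0\cap I|/|I|^\kappa$ subject to $\delta\le|I|\le\delta^\kappa$.
Covering $\T$ by arcs of length $\delta^\kappa$ shows that the maximum is at least $\delta^{-3\kappa}/2$.
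Since $|H_0\cap I|\le2|I|/\delta$, we get $|I|\ge\delta^{1-2\kappa}/4$.

Next, let $b=\kappa^2/10$, and let $I'\subseteq I$ maximize $|H_0\cap I'|/|I'|^{\kappa/2}$ subject to $\delta\le|I'|\le\delta^b|I|$.
Covering $I$ by arcs of length $\delta^b|I|$ and using the maximality of $I$, we obtain
\begin{equation}
\frac{\delta^b}{2}\,\frac{|H_0\cap I|}{|I|^{\kappa/2}}\le\frac{|H_0\cap I'|}{|I'|^{\kappa/2}}\le\left(\frac{|I'|}{|I|}\right)^{\kappa/2}\frac{|H_0\cap I|}{|I|^{\kappa/2}}\,.
\end{equation}
Writing $|I|=\delta^\sigma$ and $|I'|=\delta^{\sigma'}$, we therefore have for large $N$
\begin{equation}
\kappa\le\sigma<\sigma'\le1-\kappa\,,\qquad b\le\sigma'-\sigma\le\kappa/4\,.
\end{equation}
Let $\mu$ and $\mu'$ be the uniform distributions on $H_0\cap I$ and $H_0\cap I'$.
After its arc is rescaled to length one, each of them gives mass at most $|J|^{\kappa/2}$ to every interval $J$ with $|J|\ge\delta^\kappa$, again by maximality.
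We set $n=\lceil1/(\kappa s)\rceil$ and $\lambda=\mu^{*n}*\mu'^{*n}$.
The support of $\lambda$ lies in an arc of length $2n\delta^\kappa$.

Define $L$ by $N|d|=\delta^{-L}$, so that $1/s-1\le L\le1/s$.
Call an integer $k$ \emph{admissible} if $k\sigma\le L-\kappa/2\le k\sigma'$.
The admissible $k$ are the integers in a subinterval of $[L-1,n]$ of length at least $(L-1)\,b$.
For small $s$ they include $r+1$ consecutive integers, and they all exceed $2$ and the number $k_0$ that \autoref{lem:prod} associates with $\kappa/2$.
For an admissible $k$, replacing $I$ by $I'$ one factor at a time, we can choose $I_1,\dots,I_k\in\{I,I'\}$ such that
\begin{equation}\label{eq:tune}
\delta^{-\kappa/4}\le N|d|\,|I_1|\cdots|I_k|\le\delta^{-\kappa/2}\,.
\end{equation}

Let $v(x)=\left(W(x-d,y)-W(x,y)\right)/d$.
On lattice points, $\omega_d$ equals $e(Nd\,v)$ times the exponential of an affine phase.
Fix $x$ and a point $x_0\in x+\mathrm{supp}\,\lambda$.
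By nonlinearity and compactness, some admissible $k$ has $|\partial_1^{k+1}W(x_0,y)|\ge1/C_s$.
If $d_*$ is small enough, then $1/C_s\le|v^{(k)}(x_0)|\le C_s$.

The sum in \eqref{eq:sum} is an expectation over $2n$ independent variables.
Keep $k$ of them, $h_i\in I_i$, and freeze the others.
For any function $f$, applying the Cauchy--Schwarz inequality once in each variable gives the box inequality \rf{TV}
\begin{equation}
\left|\EE\,e\left(f(h_1+\dots+h_k)\right)\right|^{2^k}\le\left|\EE\,e\left(\Delta_{t_1}\cdots\Delta_{t_k}f(h_1+\dots+h_k)\right)\right|.
\end{equation}
Here $\Delta_tf=f(\cdot+t)-f$ and $t_i=h_i'-h_i$, where $h_i'$ is an independent copy of $h_i$.
In our case the affine phases cancel, and the phase on the right is
\begin{equation}
Nd\,t_1\cdots t_k\left(v^{(k)}(x_0)+O_s(\delta^\kappa)\right)=R\,u_1\cdots u_k+O_s(\delta^{\kappa/2})\,,\qquad u_i=t_i/|I_i|\,.
\end{equation}
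By \eqref{eq:tune}, $\delta^{-\kappa/4}/C_s\le|R|\le C_s\,\delta^{-\kappa/2}$.
The $u_i$ thus satisfy the hypothesis of \autoref{lem:prod} with exponent $\kappa/2$, and the right-hand side is bounded by a negative power of $N$.
The power is uniform because $k\le n$.
\end{proof}

For $H\subseteq\T_N$ and $\xi\in\T_N$, define
\begin{equation}\label{eq:M}
m_H(p)=\EE_{h\in H}\,e(-Nph)\,,\qquad M_{H,\xi}=\EE_{h,h'\in H}\,e\left(N\xi(h-h')\right)T_{h-h'}\,.
\end{equation}
The operator $M_{H,\xi}$ is the Fourier multiplier $|m_H(p-\xi)|^2$, so $0\le M_{H,\xi}\le\mathbb{I}$.

\begin{lem}\label{lem:op}
In the setting of \autoref{lem:sum}, suppose also that $|H+H|\le R|H|$.
Then $\|M_{H,\xi}\,\omega_d\,M_{H,\xi}\|\le R^{2n+6}N^{-c_*}$ for all $\xi$.
\end{lem}
\begin{proof}
Conjugating by a character, we may take $\xi=0$.
Let $k_H$ be the distribution of $h-h'$.
It is a combination of characters with nonnegative coefficients whose sum is $k_H(0)=1/|H|$.
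Let $Y=H-H-2nH$ and $\nu=\one_Y*\lambda$.
Then $\nu=1$ on the support of $k_H$, so the kernel of our operator is
\begin{equation}
\mathcal{K}(x',x)=\sum_zk_H(x'-z)\,k_H(z-x)\,\nu(z-x)\,\omega_d(z)\,.
\end{equation}
Expanding both factors $k_H$ in characters and using \eqref{eq:sum}, we get $|\mathcal{K}|\le|H|^{-2}\,|Y|\,N^{-c_*}$.
The kernel vanishes unless $x'-x\in2H-2H$, so the norm is at most $|2H-2H|\max|\mathcal{K}|$.
\autoref{thm:BSG} bounds the two cardinalities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:EUR}}
Fix $s$ small enough for \autoref{lem:sum} with $\kappa=\gamma/20$, and let $c_*,d_*$ be its constants.
If \eqref{eq:EUR} fails for every $\varepsilon$ and arbitrarily large $N$, there is a sequence of triples $(N,y,\psi)$ with $N\to\infty$ and
\begin{equation}\label{eq:contra}
S(Q)+S(P)\le(1+o(1))\ln N\,,\qquad S(Q)+S(P')\le(1+o(1))\ln N\,,\qquad S([Q]_s)\ge\gamma\,s\ln N\,.
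\end{equation}
All the limits below are taken along this sequence.

\medskip\noindent\emph{Step 1: a flat state.}
We find sets $A,B,B'$ and a unit vector $\phi$ supported on $A$ such that
\begin{gather}
|\phi|^2=N^{o(1)}/|A|\ \text{ uniformly on }A\,,\qquad|A|\,|B|\le N^{1+o(1)}\,,\qquad|A|\,|B'|\le N^{1+o(1)}\,,\label{eq:flat1}\\
\|\phi-\Pi_B\phi\|\to0\,,\qquad\|\omega\phi-\Pi_{B'}\,\omega\phi\|\to0\,,\qquad S([Q]_s)(\phi)\ge(\gamma-o(1))\,s\ln N\,.\label{eq:flat2}
\end{gather}

Let $\eta=(\ln N)^{-1/2}$.
For $a\ge0$ put
\begin{equation}
A_a=\{|\psi|^2\ge N^{-a}\}\,,\qquad B_a=\{|F\psi|^2\ge N^{a-1+\eta}\}\,,\qquad f_a=\psi-\one_{A_a}\psi-\Pi_{B_a}\psi\,,
\end{equation}
and define $B_a'$ and $f_a'$ in the same way from $\omega\psi$.
Since $|A_a|\,|B_a|\le N^{1-\eta}$, \eqref{eq:DS} gives
\begin{equation}
\|f_a\|^2\le\PP(Q\notin A_a)-\PP(P\in B_a)+2N^{-\eta/2}\,.
\end{equation}
The integral over $a\in[0,3]$ of the first probability is at most $S(Q)/\ln N$, and that of the second is at least $1-\eta-S(P)/\ln N$.
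By \eqref{eq:contra}, there is $\zeta\to0$ with $\zeta\ge\eta$ such that $\int_0^3\left(\|f_a\|^2+\|f_a'\|^2\right)\mathrm{d}a\le\zeta^4$.
We can thus choose $a_0\in[0,\zeta)$ so that $\|f_{a_j}\|,\|f'_{a_j}\|\le\zeta^{3/2}$ at all the points $a_j=a_0+j\zeta$ with $0\le j\le J=\lceil1/\zeta\rceil$.

Let $\psi_j$ be the restriction of $\psi$ to $A_{a_j}\setminus A_{a_{j-1}}$, with the conventions $A_{a_{-1}}=\emptyset$, $B_{a_{-1}}=B'_{a_{-1}}=\T_N$ and $f_{a_{-1}}=f'_{a_{-1}}=0$.
The sets $B_a$ decrease with $a$, and
\begin{equation}
\psi_j=\Pi_{B_{a_{j-1}}}\psi-\Pi_{B_{a_j}}\psi+f_{a_{j-1}}-f_{a_j}\,.
\end{equation}
Hence $\psi_j$ is within $2\zeta^{3/2}$ of the range of $\Pi_{B_{a_{j-1}}}$, and likewise for $\omega\psi_j$ and $B'_{a_{j-1}}$.
Moreover, $|A_{a_j}|\,|B_{a_{j-1}}|\le N^{1+\zeta}$, the same holds for $B'_{a_{j-1}}$, and $|\psi_j|^2$ varies by a factor at most $N^\zeta$ on its support.

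Since $B_{a_J}$ is empty, $\psi-\sum_j\psi_j=f_{a_J}$ tends to zero.
The pieces with $\|\psi_j\|<\zeta$ carry total probability $O(\zeta)$.
Conditioning on the piece that contains $Q$ lowers $S([Q]_s)$ by at most $\ln(J+2)=o(\ln N)$.
So some piece with $\|\psi_j\|\ge\zeta$ has $S([Q]_s)\ge(\gamma-o(1))\,s\ln N$ after normalization, and $\phi=\psi_j/\|\psi_j\|$ satisfies \eqref{eq:flat1} and \eqref{eq:flat2}.

\medskip\noindent\emph{Step 2: blocks with small doubling.}
Let $\pi(x)$ be the mass that $|\phi|^2$ gives to $[x]_s$.
At most $N^{\gamma s/2}$ arcs have mass larger than $N^{-\gamma s/2}$, so the entropy bound in \eqref{eq:flat2} implies that $\{\pi\le N^{-\gamma s/2}\}$ has mass at least $\gamma/2-o(1)$.

Let $\theta=\gamma/200$ and $\alpha=\theta^2\gamma s/8$.
By the pigeonhole principle, there is $\beta\in[\gamma s/4,\,\gamma s/2-\alpha]$ such that $\{N^{-\beta-\alpha}<\pi\le N^{-\beta}\}$ has mass at most $\theta^2$.
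Call a point of $A$ \emph{light} if $\pi\le N^{-\beta-\alpha}$ and \emph{heavy} if $\pi>N^{-\beta}$.
Then:
\begin{equation}\label{eq:gap}
\begin{gathered}
\text{each $s$-arc contains at most $N^{-\beta-\alpha+o(1)}|A|$ light points;}\\
\text{the heavy points lie in at most $N^\beta$ $s$-arcs.}
\end{gathered}
\end{equation}

Let $A'\subseteq A$ be any set for which $f=\one_{A'}\phi$ has norm at least $\theta$.
Then $\|\Pi_Bf\|\ge|\langle f,\Pi_B\phi\rangle|\ge\theta^2-o(1)$, and therefore
\begin{equation}
\frac{\theta^8-o(1)}{|B|}\le\|Ff\|_4^4\le\frac{\|\phi\|_\infty^4\,\mathcal{E}(A')}{N}\,.
\end{equation}
By \eqref{eq:flat1}, $\mathcal{E}(A')\ge N^{-o(1)}|A|^3$.
We apply \autoref{thm:BSG} and keep the part of the resulting set that lies in its most populated arc of length $d_*$.
This gives $H\subseteq A'$ with
\begin{equation}\label{eq:block}
|H|\ge N^{-o(1)}|A|\,,\qquad|H+H|\le N^{o(1)}|H|\,,\qquad\mathrm{diam}\,H\le d_*\,,
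\end{equation}
uniformly in $A'$.

Remove such sets one after another from the light points until the restriction of $\phi$ to the remainder has norm less than $\theta$.
Do the same with the heavy points.
We obtain $N^{o(1)}$ disjoint \emph{blocks} satisfying \eqref{eq:block}, each light or heavy.
Let $G$ and $G'$ be the unions of the light and of the heavy blocks, and let $u=\one_G\phi$.
For large $N$,
\begin{equation}\label{eq:u}
\|\phi-u-\one_{G'}\phi\|\le2\theta\,,\qquad\|u\|^2\ge\gamma/3\,.
\end{equation}

\medskip\noindent\emph{Step 3: the spectrum of the light part.}
Let $\beta_0=\min(\alpha,c_*)/10$.
For a block $H$, define
\begin{equation}
\mathrm{Sp}(H)=\left\{p\in B:\EE_{\xi\in B}\,|m_H(p-\xi)|^2\ge N^{-\beta_0}\right\}.
\end{equation}
By this definition and Jensen's inequality,
\begin{equation}\label{eq:dom}
\Pi_{\mathrm{Sp}(H)}\le N^{\beta_0}\,\EE_{\xi\in B}\,M_{H,\xi}\,,\qquad\Pi_{\mathrm{Sp}(H)}\le N^{2\beta_0}\,\EE_{\xi\in B}\,M_{H,\xi}^2\,.
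\end{equation}
The operator $F\one_HF^*$ has entries $|H|\,m_H(p-\xi)/N$.
Bounding the norm of its restriction to $B\setminus\mathrm{Sp}(H)$ by the Hilbert--Schmidt norm, we get
\begin{equation}\label{eq:a}
\|\one_H\Pi_{B\setminus\mathrm{Sp}(H)}\|^4\le\frac{|H|^2|B|^2}{N^2}\,N^{-\beta_0}\le N^{-\beta_0+o(1)}\,.
\end{equation}
If $H$ is heavy, then \eqref{eq:dom}, the Schur test and \eqref{eq:gap} give
\begin{equation}\label{eq:b}
\|\one_G\Pi_{\mathrm{Sp}(H)}\|^2\le N^{\beta_0}\max_\xi\|\one_GM_{H,\xi}\one_G\|\le N^{\beta_0}\max_z\frac{|G\cap(z+H)|}{|H|}\le N^{\beta_0-\alpha+o(1)}\,.
\end{equation}

Let $B_1$ consist of the points that belong to $\mathrm{Sp}(H)$ for some light block and for no heavy block.
As there are only $N^{o(1)}$ blocks, \eqref{eq:a} implies $\|\one_{G'}\Pi_{B_1}\|\to0$, while \eqref{eq:a} and \eqref{eq:b} imply $\|\one_G\Pi_{B\setminus B_1}\|\to0$.
With \eqref{eq:flat2} and \eqref{eq:u}, we deduce
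\begin{equation}
\|u\|^2=\langle u,\phi\rangle\le|\langle u,\Pi_{B_1}\phi\rangle|+o(1)\le\|\Pi_{B_1}u\|^2+2\theta+o(1)\,.
\end{equation}
Thus $\|u-\Pi_{B_1}u\|^2\le3\theta$ for large $N$.
The same argument, with the same blocks and with $B'$ and $\omega\phi$ in place of $B$ and $\phi$, gives a set $B_1'$ with $\|\omega u-\Pi_{B_1'}\,\omega u\|^2\le3\theta$.
Since $2\sqrt{3\theta}\le\|u\|/2$, we conclude that
\begin{equation}\label{eq:half}
\|\Pi_{B_1'}\,\omega\,\Pi_{B_1}\|\ge1/2\,.
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
Bound $\Pi_{B_1}$ by the sum over the light blocks of the second inequality in \eqref{eq:dom}, and then $\Pi_{B_1'}$ by the sum of the analogue of the first.
From \eqref{eq:half},
\begin{equation}
\tfrac14\le N^{3\beta_0+o(1)}\max\left\|M_{H,\xi}\,\bar\omega\,M_{H',\xi'}\,\omega\,M_{H,\xi}\right\|,
\end{equation}
where the maximum is over light blocks $H,H'$ and over $\xi,\xi'$.
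We have $\bar\omega\,T_d\,\omega=\omega_d\,T_d$, and $T_d$ commutes with $M_{H,\xi}$.
By \eqref{eq:M}, the last norm is at most
\begin{equation}
\EE_{h,h'\in H'}\left\|M_{H,\xi}\,\omega_{h-h'}\,M_{H,\xi}\right\|.
\end{equation}
By \eqref{eq:gap} and \eqref{eq:block}, an $s$-arc contains at most a fraction $N^{-\gamma s/4+o(1)}$ of a light block.
So $|h-h'|<N^{-s}$ has probability at most $N^{-\gamma s/4+o(1)}$, and $H$ contains $N^{\gamma s/5}=N^{4\kappa s}$ points at mutual distances at least $N^{-s}$.
\autoref{lem:op} then applies whenever $|h-h'|\ge N^{-s}$, and
\begin{equation}
\tfrac14\le N^{3\beta_0+o(1)}\left(N^{-\gamma s/4}+N^{-c_*}\right)\to0\,.
\end{equation}
This contradiction proves \eqref{eq:EUR}.
The definition of nonlinearity is symmetric in the two variables, which gives the last assertion.\qed

\section{Spreading of the position}\label{sec:spread}
We now show that hyperbolicity supplies the coarse entropy that \autoref{thm:EUR} requires.
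This is a version, at the scale $N^{-s}$, of Anantharaman's positive entropy theorem \rf{Ana}, and as in \rf{AN} it starts from \eqref{eq:MU}.
We write $\psi^t=U^t\psi$.

Let $\phi_0$ be the normalized periodization of $\mathrm{e}^{-\pi N|x|^2}$ on $\T_N^2$.
For $z=(q,p)\in\T_N^4$, let $\phi_z(x)=e(Np\cdot x)\,\phi_0(x-q)$.
The operators $N^{-2}|\phi_z\rangle\langle\phi_z|$ form a measurement, whose outcome distribution is the \emph{Husimi distribution}.
Its position marginal on $\psi$ is $|\psi|^2*|\phi_0|^2$, that is, the law of $Q$ plus an independent noise with Gaussian tails at the scale $N^{-1/2}$.
The following standard estimates are proved in \autoref{app:packets}.

\begin{lem}\label{lem:packets}
(i) For all $\eta,k>0$, if $\mathrm{dist}(z',\Gamma z)\ge N^{-1/2+\eta}$, then $|\langle\phi_{z'},U\phi_z\rangle|\le C_{\eta,k}N^{-k}$.

(ii) If $\Phi$ is hyperbolic, there are $0<c_1,c_2<1/4$ such that, for large $N$ and $\tau=\lfloor c_1\ln N\rfloor$, we have $|\langle\phi_{z'},U^\tau\phi_z\rangle|\le N^{-c_2}$ for all $z,z'$.
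\end{lem}

Part (i) lets us join the Husimi distributions into a random approximate orbit.
See \rf{CH} for related transport estimates.

\begin{lem}\label{lem:orbit}
For every $\psi$ there is a random sequence $(Z^t)_{t\ge0}$ such that $Z^t$ has the Husimi distribution of $\psi^t$ and, for every $\eta>0$,
\begin{equation}
\EE\,\mathrm{dist}\left(Z^{t+1},\Gamma Z^t\right)\le C_\eta\,N^{-1/2+\eta}\,.
\end{equation}
\end{lem}
\begin{proof}
Let $\mu^t$ be the Husimi distribution of $\psi^t$, and let $f$ be $1$-Lipschitz on $\T^4$.
Inserting the resolution of the identity, we have
\begin{equation}
\mu^{t+1}(f)-\mu^t(f\circ\Gamma)=N^{-4}\sum_{z,z'}\langle\psi^{t+1},\phi_{z'}\rangle\,\langle\phi_{z'},U\phi_z\rangle\,\langle\phi_z,\psi^t\rangle\left(f(z')-f(\Gamma z)\right).
\end{equation}
This is bounded by the norm of the matrix with entries $N^{-2}|\langle\phi_{z'},U\phi_z\rangle|\,\mathrm{dist}(z',\Gamma z)$.
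By \autoref{lem:packets}(i) with $\eta/5$, its row and column sums are at most $C_\eta N^{-2}\,(N^{1/2+\eta/5})^4\,N^{-1/2+\eta/5}$.
Kantorovich--Rubinstein duality gives the required coupling of $\mu^t$ and $\mu^{t+1}$, and we glue these couplings into a Markov chain.
\end{proof}

\begin{prop}\label{prop:rare}
Let $\Phi$ be interacting and $\delta>0$.
There are arbitrarily large $m$ such that, for all large $N$, all $\psi$ and all $T\ge\ln N$,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\PP(Q\in\mathcal{Z}_m)(\psi^t)\le\delta\,.
\end{equation}
\end{prop}
\begin{proof}
Otherwise there is a sequence of counterexamples with $m,N,T\to\infty$.
A subsequence of the time-averaged Husimi distributions converges weakly to a probability measure $\mu$, which is $\Gamma$-invariant by \autoref{lem:orbit}.
Every closed neighborhood of $\{q\in\mathcal{Z}\}$ has $\mu$-measure at least $\delta$.
So does $\{q\in\mathcal{Z}\}$ itself, contrary to \autoref{defn:hyp}.
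\end{proof}

\begin{prop}\label{prop:spread}
Let $\Phi$ be hyperbolic.
There are $0<\gamma_0\le1$ and $C_0\ge1$ such that, for every $0<s\le1/4$, all large $N$ and all $\psi$,
\begin{equation}
\frac1{T_0}\sum_{t=0}^{T_0-1}\left(S([Q_1]_s)+S([Q_2]_s)\right)(\psi^t)\ge\gamma_0\,s\ln N\,,\qquad T_0=\lceil C_0\ln N\rceil\,.
\end{equation}
\end{prop}
It matters that $\gamma_0$ does not depend on $s$.
\begin{proof}
Let $Z^t$ be as in \autoref{lem:orbit}, with position component $X^t$.
Let $n=\lceil C_1\ln N\rceil$ for a large constant $C_1$, and take $C_0$ such that $T_0>2n+\tau$.
By \eqref{eq:MU} and \autoref{lem:packets}(ii), $S(Z^n)+S(Z^{n+\tau})\ge(4+2c_2)\ln N$.
So for some $t_*\in\{n,n+\tau\}$,
\begin{equation}\label{eq:wehrl}
S(Z^{t_*})\ge(2+c_2)\ln N\,.
\end{equation}

Let $\varrho=N^{-1/2+c_2/8}$, and let $\mathcal{G}$ be the event that $\mathrm{dist}(Z^{t+1},\Gamma Z^t)\le\varrho$ for all $t<T_0$.
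By Markov's inequality, $\mathcal{G}$ fails with probability at most $N^{-c_2/16}$ for large $N$.
On $\mathcal{G}$,
\begin{equation}\label{eq:pseudo}
Z^t=(X^t,-X^{t-1})+O(\varrho)\,,\qquad X^{t+1}+X^{t-1}=\nabla\Phi(X^t)+O(\varrho)\,.
\end{equation}
Let $\ell=\lfloor c_3\,s\ln N\rfloor$, with $0<c_3\le1$ so small that $(1+\mathrm{Lip}\,\Gamma)^\ell\le N^{s/2}$.
For $1\le j\le\ell$, let $V_j$ record the $s$-arcs of the coordinates of $X^{t-1}$ and $X^t$ at all the times $1\le t<T_0$ with $t\equiv j\pmod\ell$.

Consider two realizations in $\mathcal{G}$ with the same $V_j$.
By \eqref{eq:pseudo}, they are within $CN^{-s}$ at the recorded times.
They are therefore within $CN^{-s/2}$ for all $\ell\le t<T_0$.
Let $d_t$ be the distance between their positions.
By \eqref{eq:pseudo} and hyperbolicity, there is $\vartheta<1$, depending only on $\Phi$, such that for large $N$
\begin{equation}
d_t\le\vartheta\max(d_{t-1},d_{t+1})+C\varrho\,,\qquad\ell<t<T_0-1\,.
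\end{equation}
Iterate this $\lfloor n/2\rfloor$ times, starting from $t_*$ and from $t_*-1$.
If $C_1$ is large enough, the two values of $Z^{t_*}$ are within $C\varrho$.

Given $\mathcal{G}$ and $V_j$, the variable $Z^{t_*}$ thus takes at most $C(N\varrho)^4=CN^{2+c_2/2}$ values.
Comparing with \eqref{eq:wehrl}, we get $S(V_j)\ge(c_2/3)\ln N$.
Summing over $j$ and using subadditivity,
\begin{equation}
2\sum_{t=0}^{T_0-1}\left(S([X_1^t]_s)+S([X_2^t]_s)\right)\ge\frac{c_2}{3}\,\ell\ln N\,.
\end{equation}
Finally, $S([X_i^t]_s)\le S([Q_i]_s)(\psi^t)+O(1)$, because the noise is much smaller than an $s$-arc.
Any $\gamma_0<c_2c_3/(6C_0)$ has the required property.
\end{proof}

\section{Proof of Theorem 1}\label{sec:proof}
We choose the parameters in the following order:
\begin{itemize}
\item $\gamma_0$ and $C_0$ from \autoref{prop:spread}, and $\gamma=\gamma_0/4$;
\item $s\le1/4$ and $\varepsilon$ such that \autoref{thm:EUR} holds for both particles;
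\item $m\ge2\max|\partial_1\partial_2\Phi|$ from \autoref{prop:rare}, with $\delta=\varepsilon\gamma_0s/20$.
\end{itemize}
For $t\in\Z$, evaluate on $\psi^t$ the quantities
\begin{equation}
E^t=E(\psi^t)\,,\qquad h_j^t=S(Q_j)\,,\qquad g_j^t=S([Q_j]_s)\,,\qquad z^t=\PP(Q\in\mathcal{Z}_m)\,.
\end{equation}

Let $P_1$ and $P_1'$ be the outcomes of the measurement of the first particle in the Fourier basis on $\psi^t$ and on $D\psi^t$.
Since $F^2$ is the reflection, $S(P_1)=h_1^{t-1}$, and by the definition of $U$, $S(P_1')=h_1^{t+1}$.
Given $Q_2=y$, the first particle is in a pure state, on which $D$ acts as the multiplication by $e(N\Phi(\cdot,y))$.
Averaging \autoref{thm:EUR} over $y$ gives
\begin{align}\label{eq:low}
h_1^{t-1}+2h_1^t+h_1^{t+1}&\ge S(P_1|Q_2)+2\,S(Q_1|Q_2)+S(P_1'|Q_2)\nonumber\\
&\ge2\ln N+\varepsilon\left(S([Q_1]_s|Q_2)-\gamma\,s\ln N\right)\nonumber\\
&\ge2\ln N+\varepsilon\left(g_1^t-E^t-\gamma\,s\ln N\right),
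\end{align}
where the last step is the Holevo bound.
The same inequality holds for the second particle.

On the other hand, \autoref{prop:kick} states that
\begin{equation}\label{eq:up}
E^t+E^{t+1}\ge h_1^t+h_2^t-(1+z^t)\ln N-o(\ln N)\,,
\end{equation}
uniformly in the state.
Add \eqref{eq:up} at the times $t-1,t,t+1$ with the weights $1,2,1$, and insert \eqref{eq:low} for both particles.
The terms $4\ln N$ cancel.
Since $\varepsilon\le1$, what remains is
\begin{equation}
E^{t-1}+5E^t+3E^{t+1}+E^{t+2}\ge\varepsilon\left(g_1^t+g_2^t-\frac{\gamma_0s}{2}\ln N\right)-\left(z^{t-1}+2z^t+z^{t+1}+o(1)\right)\ln N\,.
\end{equation}
We sum over $1\le t\le T_0$ and apply \autoref{prop:spread} to $U\psi$ and \autoref{prop:rare} to $\psi$.
For large $N$,
\begin{equation}
10\sum_{t=0}^{T_0+2}E^t\ge\left(\frac{\varepsilon\gamma_0s}{2}-4\delta-o(1)\right)T_0\ln N\ge\frac{\varepsilon\gamma_0s}{4}\,(T_0+3)\ln N\,.
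\end{equation}
As $\psi$ is arbitrary, this holds for every window of $T_0+3$ consecutive times.
If $T\ge T_0+3$, disjoint windows of this length cover at least half of $\{0,\dots,T-1\}$.
This proves \autoref{thm:main} with $c=\varepsilon\gamma_0s/80$ and $C=C_0+1$.\qed

\section{Applications}\label{sec:appl}
In the two corollaries below, $\Phi$ is hyperbolic, interacting and nonlinear, and $c,C,N_0$ are the constants of \autoref{thm:main}.

\subsection{Approximation of eigenstates}
No eigenstate can be approximated well by a superposition of few product states.
\begin{cor}
For large $N$, every eigenstate $\psi$ of $U$ and every unit vector $\chi$ of Schmidt rank at most $N^{c/2}$ satisfy $|\langle\chi,\psi\rangle|^2\le1-c/3$.
\end{cor}
\begin{proof}
Let $1-w$ be the sum of the $\lfloor N^{c/2}\rfloor$ largest eigenvalues of $\rho_1$.
Then $|\langle\chi,\psi\rangle|^2\le1-w$, and
$c\ln N\le E(\psi)\le\ln2+\frac c2\ln N+w\ln N$.
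\end{proof}

\subsection{Mixed states}
The maximally mixed state never becomes entangled, so a bound for mixed states must involve their entropy.
\begin{cor}
Let $E_D$ be the distillable entanglement.
For $N\ge N_0$, every state $\rho$ and every $T\ge C\ln N$,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}E_D\left(U^t\rho\,U^{-t}\right)\ge c\ln N-S(\rho)\,.
\end{equation}
The same holds for the squashed entanglement.
\end{cor}
\begin{proof}
The hashing inequality \rf{DW} bounds $E_D$ from below by the entropy of the first marginal minus $S(\rho)$.
Decompose $\rho$ into pure states, and use the concavity of the entropy and \autoref{thm:main}.
The squashed entanglement is at least $E_D$ \rf{CW}.
\end{proof}

\subsection{The nonlinearity and the time scale}
In contrast with the setting of \rf{DPT,DPH}, a linear map of the torus need not entangle every state.
The obstruction is a finite version of the grid states of \rf{GKP}, which on $\R^2$ would have infinite energy.
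\begin{prop}
If $W=0$ and $N=m^2$, then $U$ has a product eigenstate.
\end{prop}
\begin{proof}
Let $\chi$ be the normalized indicator of $\T_m\subset\T_N$.
Then $F\chi=\chi$.
Moreover, $N\Phi$ takes integer values on $\T_m^2$, so $D$ fixes $\chi\otimes\chi$.
\end{proof}

Finally, the time $C\ln N$ in \autoref{thm:main} cannot be replaced by $o(\ln N)$.
\begin{prop}
For every potential, $E(U^t\phi_0)\le C't+o(\ln N)$ uniformly for $0\le t\le\ln N$, where $C'$ depends only on $\Phi$.
\end{prop}
\begin{proof}
The state $\phi_0$ is a product, so let $t\ge1$ and fix $\eta>0$.
By \autoref{lem:packets}(i) and \autoref{lem:orbit}, with probability $1-o(1)$ the point $Z^t$ lies within $\mathrm{e}^{C't/2}N^{-1/2+\eta}$ of $\Gamma^t(0)$.
Its two coordinates for the first particle therefore have entropy at most $C't+(1+2\eta+o(1))\ln N$.
They are the outcome of a measurement of that particle by rank-one operators of trace $1/N$.
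By the concavity of $-x\ln x$, their entropy is at least $\ln N+E(U^t\phi_0)$.
Now let $\eta\to0$.
\end{proof}

\appendix

\section{Products of independent variables}\label{app:prod}
\begin{proof}[Proof of \autoref{lem:prod}]
Let $k_0,\varepsilon_0$ be given by \autoref{thm:Bou} for the exponent $\kappa/2$, and let $\theta=\min\left(1/(2k),\,\kappa\varepsilon_0/4\right)$.
Split $[-1,1]\setminus\{0\}$ into the intervals $\pm(2^{-j-1},2^{-j}]$.
For each $u_i$, discard the point $0$, the intervals that meet $[-|R|^{-\theta},|R|^{-\theta}]$, and the remaining intervals of probability less than $|R|^{-\theta}$.
The discarded probability is $O\left(|R|^{-\kappa\theta}+|R|^{-\theta}\ln(2|R|)\right)$.

Condition on the retained intervals that contain the $u_i$, and on the values of $u_{k_0+1},\dots,u_k$.
Rescale the first $k_0$ variables to $[1/2,1]$.
The new frequency satisfies $|R|^{1/2}\le|\xi|\le|R|$.
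Each rescaled variable falls in an interval $J$ with $|J|\ge1/|\xi|$ with probability at most $|R|^\theta|J|^\kappa$.
If $|J|\le|\xi|^{-\varepsilon_0}$, this is at most $|J|^{\kappa/2}$.
\autoref{thm:Bou} then bounds each conditional expectation by $C|R|^{-\varepsilon_0/2}$.
\end{proof}

\section{Propagation of wave packets}\label{app:packets}
\begin{proof}[Proof of \autoref{lem:packets}]
We use the Gaussian wave packet method \rf{CR}.
For a Schwartz function $f$ on $\R^2$, let
\begin{equation}
(\Sigma f)(x)=N^{-1}\sum_{n\in\Z^2}f(x+n)\quad(x\in\T_N^2)\,,\qquad\hat f(p)=N\int_{\R^2}e(-Np\cdot x)\,f(x)\,\mathrm{d}x\,.
\end{equation}
Then $D\,\Sigma f=\Sigma(e(N\Phi)f)$, and Poisson summation gives $(F\otimes F)\,\Sigma f=\Sigma\hat f$.
For $z=(q,p)$ and a complex symmetric matrix $\Xi$ with $\mathrm{Im}\,\Xi>0$, let
\begin{equation}
g_{z,\Xi}(x)=\left(4N^2\det\mathrm{Im}\,\Xi\right)^{1/4}e\left(Np\cdot(x-q)+\tfrac N2(x-q)^T\Xi\,(x-q)\right).
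\end{equation}
Up to a phase, the transform of $g_{(q,p),\Xi}$ is $g_{(p,-q),-\Xi^{-1}}$.
The vector $\phi_z$ is $\Sigma g_{z,\mathrm{i}I}$ times a scalar of modulus $1+o(1)$.

(i) Up to a phase, $(F\otimes F)^*\phi_{z'}=\phi_{(q'',p'')}$, where the distance from $(q'',p'')$ to $(q,p+\nabla\Phi(q))$ equals $\mathrm{dist}(z',\Gamma z)$.
If $\mathrm{dist}(q'',q)\ge N^{-1/2+\eta}/2$, the bound follows from the Gaussian decay.
Otherwise $w=p+\nabla\Phi(q)-p''$ is at distance at least $N^{-1/2+\eta}/2$ from $\Z^2$.
Substitute $x=q+u/\sqrt N$.
Up to an exponentially small error, the matrix element becomes
\begin{equation}
N^{-1}\sum_{u\in N^{-1/2}\Z^2}a(u)\,e(\sqrt N\,w\cdot u)=\sum_{n\in\Z^2}\int_{\R^2}a(u)\,e\left(\sqrt N\,(w-n)\cdot u\right)\mathrm{d}u\,.
\end{equation}
Here $a$ is a bounded multiple of the product of $\mathrm{e}^{-\pi|u|^2}$, a translate of this Gaussian, and a phase factor whose phase has gradient $O(|u|)$ and bounded higher derivatives.
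So $a$ stays in a bounded subset of the Schwartz space, and the right-hand side is $O(N^{-k})$ for every $k$.

(ii) Let $z^t=(q^t,p^t)$ be the classical orbit of $z$, lifted to $\R^4$.
Define
\begin{equation}
\Xi_0=\mathrm{i}I\,,\qquad\Xi_{t+1}=-\left(\Xi_t+\nabla^2\Phi(q^t)\right)^{-1}\,,\qquad\text{so that}\quad\mathrm{Im}\,\Xi_{t+1}=\Xi_{t+1}\left(\mathrm{Im}\,\Xi_t\right)\Xi_{t+1}^*\,.
\end{equation}
By hyperbolicity, there are $1<\Lambda_-<\Lambda_+$ such that the singular values of $\nabla^2\Phi$ lie in $[\Lambda_-+1,\,\Lambda_+-1]$.
By induction, $\|\Xi_t\|\le1$ and $\Lambda_+^{-2t}\le\mathrm{Im}\,\Xi_t\le\Lambda_-^{-2t}$.
Choose $c_1$ such that $\Lambda_+^{2\tau}\le N^{1/10}$, and write $g_t=g_{z^t,\Xi_t}$.

If $|f(x)|\le A\,\mathrm{e}^{-Nb|x-q|^2}$ with $N^{-1/10}\le b\le1$, summation gives
\begin{equation}\label{eq:norms}
\|\Sigma f\|_\infty\le CA/N\,,\qquad\|\Sigma f\|_1\le CA/b\,,\qquad\|\Sigma f\|_2\le CA/\sqrt{Nb}\,.
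\end{equation}
Replacing $\Phi$ by its second-order Taylor polynomial at $q^t$ turns $U\Sigma g_t$ into $\Sigma g_{t+1}$, up to a phase.
The replacement changes $e(N\Phi)\,g_t$ by at most $CN|x-q^t|^3|g_t(x)|$.
By \eqref{eq:norms} with $b=N^{-1/10}$ and $A=Cb^{-3/2}$, the error has norm at most $CN^{-3/10}$ at each step $t<\tau$.
Moreover, \eqref{eq:norms} gives $\|\Sigma g_\tau\|_\infty\le CN^{-1/2}\Lambda_-^{-\tau}$ and $\|\phi_{z'}\|_1\le CN^{1/2}$.
Hence
\begin{equation}
|\langle\phi_{z'},U^\tau\phi_z\rangle|\le C\Lambda_-^{-\tau}+C\,\tau\,N^{-3/10}\le N^{-c_2}
\end{equation}
for a small $c_2>0$ and all large $N$.
\end{proof}

\end{document}
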